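# A Short Proof of Bootstrap Consistency for Rank Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subbotin (2007) proved that the nonparametric bootstrap consistently estimates the limiting distribution of rank estimators and other maximizers of U-processes. This paper gives a short proof for kernels of any order. The assumptions are the original ones: identification, a Euclidean class with a square-integrable envelope, regularity of the first two projections, conditions on repeated arguments, and a negligible optimization error. Convergence is uniform over convex sets when the asymptotic variance is nonsingular. The proof conditions on the resampling indices and rests on one maximal inequality, which is proved in full. It uses neither decoupling nor Poissonization. Under further conditions on moments, continuity and the optimization error, the same inequality gives consistency of the bootstrap variance and a bound on the approximation error. The bound is of order $n^{-1/6}(\log n)^{2/3}$ if the envelope has a finite moment of order greater than seven.

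JEL Classifications: C12, C14

Keywords: Rank Estimators, Bootstrap, Weighted U-Processes, Maximal Inequalities

## 1 Introduction

The Maximum Rank Correlation estimator (MRC) of A. Han (1987) estimates the coefficients of a monotone index model by maximizing

$$\sum_{i\ne j}\mathbf 1\{Y_i>Y_j\}\,\mathbf 1\{X_i'\beta>X_j'\beta\}$$

under a normalization of scale. The estimators of Cavanagh and Sherman (1998) and Abrevaya (2003) maximize similar sums over pairs, triples or quadruples of observations. These criteria are discontinuous. Under regularity conditions their maximizers are nevertheless asymptotically normal (Sherman (1993, 1994), Arcones, Chen and Giné (1994)). The limiting variance involves derivatives of unknown conditional expectations, so it is natural to base inference on resampling.

The main theorem of Subbotin (2007), Theorem 2 in that paper, justifies the nonparametric bootstrap for all such estimators. The hard step is to bound the degenerate terms of the Hoeffding decomposition on a bootstrap sample. The original proof conditions on the data and decomposes each term a second time, relative to the empirical measure. It applies the decoupling inequality of de la Peña (1992), and then symmetrizes and Poissonizes one argument at a time, following Giné and Zinn (1990). The resulting sums are decomposed a third time on an enlarged sample space, where the maximal inequalities of Sherman (1994) are invoked.

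We condition on the resampling *indices*. The data then remain i.i.d., and a bootstrapped U-statistic becomes a combination of sums

$$\sum_{i_1,\dots,i_k\ \text{distinct}}a_{i_1\dots i_k}\,f(Z_{i_1},\dots,Z_{i_k})$$

with fixed coefficients. The covering numbers of a Euclidean class are bounded uniformly over measures, so the coefficients can be absorbed into the measure. Consequently, the short argument that bounds an unweighted U-process also bounds these sums, and the whole reduction described above can be dropped. The resulting inequality also supplies the uniform laws of large numbers that we need. To linearize the estimator we use only two facts about resampling: the multiplicities have bounded moments, and a double tie has probability $O(n^{-2})$.

The ingredients have precedents. The idea of decomposing the bootstrap criterion relative to the population measure is Subbotin's. The comparison with the maximizer of a quadratic goes back to Pollard (1985). Our maximal inequality is proved by the method of Nolan and Pollard (1987) and Sherman (1994), with coefficients carried along; see also Song, Chen and Kato (2019) on symmetrization without decoupling. Conditioning on bootstrap weights is familiar from multiplier inequalities, and Csörgő and Nasari (2012) use it for a single U-statistic. Our contribution is to show that these elementary steps suffice for the entire theorem.

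Related results concern criteria with random weights. Jin, Ying and Wei (2001) use i.i.d. perturbations, and Bose and Chatterjee (2003) treat convex criteria. The closest result is Theorem 4.2 of Q. Han (2022). It allows exchangeable weights and weaker entropy and smoothness conditions, and it is based on a multiplier inequality that compares the weighted process with a decoupled one. It takes consistency of the estimators as a hypothesis, and its criterion omits the terms in which an observation is repeated. Those terms vanish for MRC, but for general kernels they can make the bootstrap fail.

Section 2 states the theorem and two complements, on variances and on rates of convergence. Section 3 gives examples concerning the hypotheses, and Section 4 is a summary. All proofs are in the Appendix.

## 2 Bootstrap Theory of Rank Estimators

### 2.1 The Class of Estimators and the Consistency Theorem

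Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on $\mathcal Z$. Let $h_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be symmetric real functions on $\mathcal Z^m$, $m\ge2$. The symbol $P^jh$ means that the last $j$ arguments of $h$ are integrated out. Put

$$\tau_\theta=P^{m-1}h_\theta,\qquad g_\theta=P^{m-2}h_\theta,\qquad \kappa(\theta)=\int g_\theta(z,z)\,dP(z).$$

The bootstrap sample is $\hat Z_j=Z_{I_j}$, where $I_1,\dots,I_n$ are i.i.d. uniform on $\{1,\dots,n\}$ and independent of the data. The two empirical measures are $P_n$ and $\hat P_n$. The symbols $\Pr$, $E$, $o_p$ and $O_p$ refer to the joint law of data and indices. A hat on $\Pr$, $E$ or $\mathrm{Var}$ indicates conditioning on the data. As usual, estimators and suprema are taken to be measurable.

Let $[n]_k$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$, and let $(n)_k$ be its size. For $i\in[n]_k$ write $Z_i=(Z_{i_1},\dots,Z_{i_k})$. The sample and bootstrap criteria are

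$$G_n(\theta)=\frac1{(n)_m}\sum_{i\in[n]_m}h_\theta(Z_i),\qquad \hat G_n(\theta)=\frac1{(n)_m}\sum_{i\in[n]_m}h_\theta(\hat Z_i).$$

The estimators maximize them up to errors $r_n,\hat r_n\ge0$:

$$G_n(\theta_n)\ge\sup_\Theta G_n-r_n,\qquad \hat G_n(\hat\theta_n)\ge\sup_\Theta\hat G_n-\hat r_n.$$

An error $r_{n,\theta}$ that depends on $\theta$, as in Subbotin (2007), is covered by taking $r_n=|\sup_\theta r_{n,\theta}|$. The assumptions below are those of that paper, with the same numbers.

**Assumption 1** *The function $\theta\mapsto P^mh_\theta$ is continuous on the compact set $\Theta$ and is maximized only at $\theta_0$.*

**Assumption 2** *The class $\{h_\theta\}$ is Euclidean (see Section 5.1.1) for an envelope $H$ with $P^mH^2<\infty$.*

**Assumption 3** *On an open ball $\mathcal N\subset\Theta$ centered at $\theta_0$, the first and second partial derivatives of $\tau_\theta(z)$ in $\theta$ exist, and*

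$$\|\partial^2\tau_\theta(z)-\partial^2\tau_{\theta_0}(z)\|\le M(z)\|\theta-\theta_0\|,\qquad PM<\infty.$$

*Moreover, $P\|\partial\tau_{\theta_0}\|^2<\infty$, and $A=-P\partial^2\tau_{\theta_0}$ exists and is positive definite.*

**Assumption 4** *The map $\theta\mapsto g_\theta$ is continuous at $\theta_0$ in $L^2(P^2)$.*

**Assumption 5** *(a) $E\,H(Z_{i_1},\dots,Z_{i_m})^2<\infty$ for all indices $i_1,\dots,i_m$, distinct or not. (b) The function $\kappa$ is continuous at $\theta_0$.*

Define $\psi=mA^{-1}\partial\tau_{\theta_0}$ and $\Gamma=\mathrm{Var}\,\psi(Z_1)$, and let $\Phi_\Gamma$ be the law $N(0,\Gamma)$. Let $\mathcal L_n$ be the law of $n^{1/2}(\theta_n-\theta_0)$, and let $\hat{\mathcal L}_n$ be the law of $n^{1/2}(\hat\theta_n-\theta_n)$ given the data. Write $\mathrm{dist}(\mu,\nu)$ for the supremum of $|\mu(B)-\nu(B)|$ over measurable convex sets $B\subset\mathbb R^d$.

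**Theorem 1** (Subbotin (2007), Theorems 1 and 2) *Suppose that Assumptions 1–5 hold and $r_n+\hat r_n=o_p(n^{-1})$. Then*

$$\theta_n-\theta_0=P_n\psi+o_p(n^{-1/2}),\qquad \hat\theta_n-\theta_0=\hat P_n\psi+o_p(n^{-1/2}).\tag{1}$$

*The laws $\mathcal L_n$ and $\hat{\mathcal L}_n$ converge weakly to $\Phi_\Gamma$, the latter in probability. If $\Gamma$ is nonsingular, then*

$$\mathrm{dist}(\mathcal L_n,\Phi_\Gamma)=o(1),\qquad \mathrm{dist}(\hat{\mathcal L}_n,\Phi_\Gamma)=o_p(1).\tag{2}$$

Nonsingularity is tacit in the original statement. It is used in the original proof, and (2) can fail without it (Example 1). Our proof of Theorem 1 needs only first moments in Assumption 5(a). In all our theorems, the assertions about $\theta_n$ alone need no conditions on repeated arguments or on $\hat r_n$.

### 2.2 Variances and Rates of Convergence

The next two results follow from the same lemmas. They are not needed for Theorem 1.

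**Theorem 2** *Suppose that Assumptions 1–5 hold, that $H$, $M$ and $\|\partial^2\tau_{\theta_0}\|$ have finite moments of some order $p>2$, and that $E(r_n+\hat r_n)=o(n^{-1})$. Then*

$$\mathrm{Var}\,[n^{1/2}(\theta_n-\theta_0)]\to\Gamma,\qquad \widehat{\mathrm{Var}}\,[n^{1/2}(\hat\theta_n-\theta_n)]\to^p\Gamma.$$

This corresponds to Theorem 3 of Subbotin (2007). We have changed the condition on the optimization errors, because the one printed there is insufficient (Example 3).

For rates of convergence, continuity is replaced by Hölder conditions.

**Assumption 6** *For some $C$ and all $\theta,\vartheta$ near $\theta_0$, $\;P^2(g_\theta-g_\vartheta)^2\le C\|\theta-\vartheta\|$.*

**Assumption 7** *For some $C$ and all $\theta,\vartheta$ near $\theta_0$, $\;(\kappa(\theta)-\kappa(\vartheta))^2\le C\|\theta-\vartheta\|$.*

**Theorem 3** *Suppose that Assumptions 1–3, 5(a), 6 and 7 hold, $\Gamma$ is nonsingular, and $E(r_n+\hat r_n)=O(n^{-3/2})$. Let $PM^2$, $P\|\partial^2\tau_{\theta_0}\|^2$, $P\|\partial\tau_{\theta_0}\|^4$ and $P^mH^p$ be finite, where $p>2$. Put*

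$$\varepsilon_n=\max\left\{n^{-1/6}(\log n)^{2/3},\ n^{-(p-2)/(4p+2)}(\log n)^2\right\}.$$

*Then $\mathrm{dist}(\mathcal L_n,\Phi_\Gamma)=O(\varepsilon_n)$ and $\mathrm{dist}(\hat{\mathcal L}_n,\Phi_\Gamma)=O_p(\varepsilon_n)$.*

Theorem 4 of Subbotin (2007) requires $p\ge6$ and gives the order $n^{-p/(6p+4)}$, up to a logarithmic factor. For $p\ge6$, both $1/6$ and $(p-2)/(4p+2)$ exceed $p/(6p+4)$, so Theorem 3 implies that result. For $p>7$, and in particular for bounded kernels such as that of MRC, the bound is $n^{-1/6}(\log n)^{2/3}$.

## 3 Examples

Take $m=2$, $\Theta=[-2,2]$ and $h_\theta(z_1,z_2)=\theta(z_1+z_2)-\theta^2$. If $\bar Z^*$ is the mean of the bootstrap sample, then $\hat G_n(\theta)=(\bar Z^*)^2-(\theta-\bar Z^*)^2$.

**Example 1 (singular variance).** Let $Z_i\equiv0$, so that $\Gamma=0$. The choices $\theta_n=0$ and $\hat\theta_n=1/n$ are admissible with $\hat r_n=n^{-2}$. The convex set $\{0\}$ shows that $\mathrm{dist}(\hat{\mathcal L}_n,\Phi_\Gamma)=1$.

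**Example 2 (repeated observations).** Let $Z_i$ be uniform on $[-1,1]$, and add $\mathbf 1\{z_1=z_2,\ \theta=0\}$ to the kernel. Among Assumptions 1–5, only 5(b) fails. Sums over distinct observations are almost surely unchanged. However, $\hat G_n(0)$ increases by the proportion of tied pairs of draws, which is $(1+o_p(1))/n$. The bootstrap maximizer therefore equals zero with probability bounded away from zero, and (2) fails.

**Example 3 (optimization error).** Let $Z_i$ be uniform on $[-1,1]$, keep the unmodified kernel, and put $\hat\theta_n=\bar Z^*+n^{-1/8}\mathbf 1\{I_1\le n^{1/3}\}$. Then $\hat r_n=n^{-1/4}\mathbf 1\{I_1\le n^{1/3}\}$. Thus $\hat r_n=o_p(n^{-1})$ and $E\hat r_n^2=o(n^{-1})$, as required in Theorem 3 of Subbotin (2007). Yet the bootstrap variance of $n^{1/2}\hat\theta_n$ grows like $n^{1/12}$.

## 4 Conclusion

Given the resampling indices, a bootstrapped U-process consists of weighted sums over independent data, and one maximal inequality controls all of them. This proves Subbotin's consistency theorem under its original assumptions. With the additional conditions of Section 2.2, it also gives consistency of the variance and a sharper general error bound. We have not reproved Subbotin's Theorem 5, on faster rates for pairwise-difference estimators, which involves a second-order analysis of the smooth part of the criterion.

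## 5 Appendix

Section 5.1 states three lemmas, Section 5.2 deduces the theorems, and Section 5.3 proves the lemmas. The complete proof of Theorem 1 consists of Sections 5.1, 5.2.1 and 5.3.

After translating $\Theta$, subtracting $h_{\theta_0}$ and doubling $H$, we may take $\theta_0=0$ and $h_0=0$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $\|\cdot\|_p$ is the $L^p$ norm.

We write the arguments for the bootstrap. The corresponding bounds for the sample follow by setting $I_j=j$. In that case there are no ties, and Assumptions 5 and 7 are never used.

### 5.1 Main Tools of Proof

#### 5.1.1 Standard Facts

A class $\mathcal F$ with $|f|\le F$ for all $f\in\mathcal F$ is *Euclidean* for the envelope $F$ if there are $K,V\ge1$ with the following property. For $r=1,2$, every measure $\mu$ with $\mu F^r<\infty$, and every $\lambda\in(0,1]$, the class contains an $L^r(\mu)$-net of radius $\lambda(\mu F^r)^{1/r}$ with at most $K\lambda^{-V}$ elements. Either value of $r$ implies the other, with different constants: replace $\mu$ by $F\mu$ or by $F^{-1}\mathbf 1\{F>0\}\mu$. Subbotin (2007) uses $r=2$.

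Theorem 1 relies on four standard facts.

**(F1)** Subclasses, sums and products of Euclidean classes are Euclidean. So are the classes obtained by setting two arguments equal or by integrating out an argument. The envelopes undergo the same operation and may be enlarged. The new constants depend only on the old ones (Nolan and Pollard (1987), Pakes and Pollard (1989)). For the last two operations, apply the definition with $r=1$ to an image of $\mu$ or to $\mu\otimes P$.

**(F2)** A multilinear polynomial $X$ of degree $k$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{k/2}\|X\|_2$ for $q\ge2$ (Bonami (1970)).

**(F3)** If $P\|\psi\|^2<\infty$, the conditional law of $n^{1/2}(\hat P_n-P_n)\psi$ converges weakly to $N(0,\mathrm{Var}\,\psi(Z_1))$ almost surely (Bickel and Freedman (1981), Theorem 2.2).

**(F4)** Weak convergence to a nonsingular normal law is uniform over measurable convex sets (Ranga Rao (1962)).

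#### 5.1.2 Sums with Fixed Coefficients

For a function $f$ on $\mathcal Z^k$, symmetric or not, and a real array $a=(a_i)_{i\in[n]_k}$, define

$$S_af=\sum_ia_if(Z_i),\qquad |a|^2=\sum_ia_i^2,\qquad \pi f(z_1,\dots,z_k)=(\delta_{z_1}-P)\cdots(\delta_{z_k}-P)f.$$

Let $f_J$ be $f$ with the arguments outside $J\subset\{1,\dots,k\}$ integrated out. Writing each point mass as $\delta_z=(\delta_z-P)+P$ and expanding gives Hoeffding's identity

$$f(z)=P^kf+\sum_{J\ne\emptyset}\pi f_J(z_J).\tag{3}$$

In the next two lemmas, $a$ is nonrandom and $\mathcal F$ is a Euclidean class on $\mathcal Z^k$ with envelope $F$.

**Lemma 4** *Let $P^kF^p<\infty$ for some $p\ge2$, and put $\sigma^2=\sup_f\sum_ia_i^2f(Z_i)^2$. For all $q\ge\max(p,4V)$ and $\lambda\in(0,1]$,*

$$\Big\|\sup_f|S_a\pi f|\Big\|_p\le Cq^{k/2}\lambda^{-2V/q}\big(\|\sigma\|_p+\lambda|a|\,\|F\|_p\big),\tag{4}$$

*where $C$ depends only on $k$ and $K$. In particular, with $C$ depending also on $p$ and $V$,*

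$$\Big\|\sup_f|S_a\pi f|\Big\|_p\le C|a|\,\|F\|_p.\tag{5}$$

A law of large numbers is a direct consequence.

**Lemma 5** *(a) If $P^kF^2<\infty$, then $E\sup_f|S_a(f-P^kf)|\le Cn^{(k-1)/2}|a|\,\|F\|_2$, where $C$ depends only on $k$, $K$ and $V$.*

*(b) If $P^kF<\infty$, the same expectation is at most $o(1)\,n^{k/2}|a|$, where the factor $o(1)$ does not depend on $a$.*

#### 5.1.3 Decomposition of the Bootstrap Criterion

Let $w_i=\#\{j:I_j=i\}$. Since $Ee^{w_i}=(1+(e-1)/n)^n\le e^{e-1}$, Hölder's inequality shows that

$$\text{each moment of a product of a fixed number of the }w_i\text{ is bounded uniformly in }n.\tag{6}$$

When an array depends on the $w_i$, we apply Lemmas 4 and 5 given the indices and then integrate. For example, $\hat P_n$ has coefficients $w_i/n$. Hence, for a Euclidean class on $\mathcal Z$, or for a single function,

$$\Big\|\sup_f|(\hat P_n-P)f|\Big\|_p=O(n^{-1/2})\quad\text{if }PF^p<\infty,\ p\ge2.\tag{7}$$

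If only $PF<\infty$, the supremum tends to zero in $L^1$ by Lemma 5(b).

Write $\hat G_n=L+R$, where the smooth part is

$$L(\theta)=P\tau_\theta+m(\hat P_n-P)\tau_\theta.$$

To describe the remainder $R$, put

$$a_{ij}=\frac{w_iw_j}{n(n-1)}\quad(i\ne j),\qquad \xi_n=\sum_i\frac{w_i(w_i-1)}{n-1}.$$

**Lemma 6** *Let Assumptions 1, 2, 4 and 5 hold.*

*(a) For a process $Q$ with $E\sup_\Theta|Q|=O(n^{-3/2})$,*

$$R(\theta)=\binom m2\Big[S_a\pi g_\theta+\frac{\xi_n}{n}\big(\kappa(\theta)-P\tau_\theta\big)\Big]+Q(\theta).\tag{8}$$

*(b) The sequence $n\sup_\Theta|R|$ is uniformly integrable.*

*(c) If $\delta_n\to0$, then $E\sup_{\|\theta\|\le\delta_n}|R(\theta)|=o(n^{-1})$.*

*With only first moments in Assumption 5(a), $E\sup_\Theta|Q|=o(n^{-1})$, and (b) and (c) remain true.*

### 5.2 Proofs of Theorems in Section 2

#### 5.2.1 Consistency of the Bootstrap

*Step 1: consistency of the estimator.* By (7) and Lemma 6(b),

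$$E\sup_\theta|\hat G_n(\theta)-P\tau_\theta|=O(n^{-1/2}).$$

Also, $\hat G_n(\hat\theta_n)\ge\hat G_n(0)-\hat r_n=-\hat r_n$. By Assumption 1, for each $\delta>0$ there is $c_\delta>0$ such that $P\tau_\theta\le-2c_\delta$ whenever $\|\theta\|\ge\delta$. Markov's inequality gives

$$\Pr\{\|\hat\theta_n\|\ge\delta\}\le O(n^{-1/2})+\Pr\{\hat r_n\ge c_\delta\}\to0.\tag{9}$$

*Step 2: linearization.* Assumption 3 and the mean value theorem give

$$\|\partial\tau_\theta-\partial\tau_0-(\partial^2\tau_0)\theta\|\le CM\|\theta\|^2,\qquad\theta\in\mathcal N.$$

Thus $P\tau_\theta$ can be differentiated under the integral, and $P\partial\tau_0=0$ by Assumption 1. Put

$$\eta=\hat P_n\psi,\qquad B_n=m\|(\hat P_n-P)\partial^2\tau_0\|,\qquad M_n=Cm(\hat P_nM+PM).$$

By (7) and the sentence after it, $\eta=O_p(n^{-1/2})$, $B_n=o_p(1)$ and $M_n=O_p(1)$. Since $A\eta=m\hat P_n\partial\tau_0$,

$$\|\partial L(\theta)+A(\theta-\eta)\|\le\|\theta\|\,(B_n+M_n\|\theta\|),\qquad\theta\in\mathcal N.$$

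Let $u=\|\hat\theta_n-\eta\|$ and $v=u+\|\eta\|$. Suppose that $\hat\theta_n,\eta\in\mathcal N$, which has probability tending to one. Points of the segment between them have norm at most $v$. Integrating the gradient along this segment gives

$$L(\hat\theta_n)-L(\eta)\le-cu^2+uv(B_n+M_nv),$$

where $2c$ is the least eigenvalue of $A$. Because $\hat G_n(\hat\theta_n)\ge\hat G_n(\eta)-\hat r_n$,

$$cu^2\le uv(B_n+M_nv)+R(\hat\theta_n)-R(\eta)+\hat r_n.\tag{10}$$

Both $\hat\theta_n$ and $\eta$ tend to zero in probability. Hence $B_n+M_nv=o_p(1)$, and the last three terms of (10) are $o_p(n^{-1})$ by Lemma 6(c) and the condition on $\hat r_n$. As $uv\le2u^2+2\|\eta\|^2$, we obtain $(c-o_p(1))u^2\le o_p(n^{-1})$. Together with its sample version, this proves (1).

*Step 3: the limit law.* The assertions about $\mathcal L_n$ follow from (1), the central limit theorem and (F4). Subtracting the two expansions in (1) gives

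$$n^{1/2}(\hat\theta_n-\theta_n)=n^{1/2}(\hat P_n-P_n)\psi+e_n,\qquad e_n=o_p(1).\tag{11}$$

The variable $\hat E\min(\|e_n\|,1)$ tends to zero in $L^1$. So every subsequence has a further subsequence along which it tends to zero almost surely. Along that subsequence, (F3) and Slutsky's lemma show that $\hat{\mathcal L}_n\to\Phi_\Gamma$ weakly, almost surely. If $\Gamma$ is nonsingular, (F4) makes the convergence uniform over convex sets. This proves Theorem 1. ■

#### 5.2.2 Consistency of the Variance

Let $Y_n=\sup_{\theta\ne0}|(\hat P_n-P)\tau_\theta|/\|\theta\|$. We first show that $\|Y_n\|_p=O(n^{-1/2})$.

For $\theta$ outside $\mathcal N$, apply (7) to $\{\tau_\theta\}$. For $\theta\in\mathcal N$, the ratio is at most $\sup_{\vartheta\in\mathcal N}\|(\hat P_n-P)\partial\tau_\vartheta\|$. The function

$$F=C(\|\partial\tau_0\|+\|\partial^2\tau_0\|+M)$$

bounds both the coordinates of $\partial\tau_\vartheta$ and their Lipschitz constants in $\vartheta$. Grids in $\mathcal N$ therefore show that these coordinates form Euclidean classes for $F$. Taylor's formula at one fixed nonzero point of $\mathcal N$ on each axis gives $\|\partial\tau_0\|\le C(P^{m-1}H+\|\partial^2\tau_0\|+M)$. So $PF^p<\infty$, and (7) applies again.

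Assumptions 1 and 3 give $P\tau_\theta\le-c\|\theta\|^2$ on all of $\Theta$. Hence

$$-\hat r_n\le\hat G_n(\hat\theta_n)\le-c\|\hat\theta_n\|^2+mY_n\|\hat\theta_n\|+\sup_\Theta|R|.$$

Letting $\theta\to0$ in the definition of $Y_n$ shows that $\|\eta\|\le CY_n$. It follows that

$$nu^2\le Cn\big(Y_n^2+\sup_\Theta|R|+\hat r_n\big).$$

The right side is uniformly integrable, by the bound on $Y_n$ with $p>2$, Lemma 6(b), and the condition on $\hat r_n$. Since $nu^2\to^p0$, we get $nEu^2\to0$.

Thus both remainders in (1) are $o(n^{-1/2})$ in $L^2$. This gives the first assertion of Theorem 2, and also $\hat E\|e_n\|^2\to^p0$. The conditional variance of the leading term in (11) is $\Gamma_n=P_n\psi\psi'-(P_n\psi)(P_n\psi)'$, which tends to $\Gamma$ almost surely. The second assertion follows. ■

#### 5.2.3 The Error Bound

Write $\ell=\log n$, $\varepsilon=\varepsilon_n$ and $\rho=\varepsilon n^{-1/2}$. Take $n$ large, and shrink $\mathcal N$ so that Assumptions 6 and 7 hold on it. They imply Assumptions 4 and 5(b). Call an event *likely* if its probability is $1-O(\varepsilon)$. The two entries in the definition of $\varepsilon$ give, respectively,

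$$\ell\rho^{1/2}/n\le\rho^2\qquad\text{and}\qquad\Lambda^{2-p}\le\varepsilon^5,\quad\text{where }\Lambda=\varepsilon^2n^{1/2}\ell^{-4}.\tag{12}$$

*Step 1: oscillation of the remainder.* We show that the following event is likely:

$$|R(\theta)-R(\vartheta)|+\hat r_n\le C\rho^2\big(1+\|\theta-\vartheta\|/\rho\big)\quad\text{for all }\theta,\vartheta\in\mathcal N.\tag{13}$$

We treat the terms of (8) in turn. By Markov's inequality,

$$\Pr\{\sup_\Theta|Q|+\hat r_n>\rho^2\}\le Cn^{-1/2}\varepsilon^{-2}\le C\varepsilon.$$

The events $\{I_j=I_{j'}\}$, $j<j'$, are pairwise independent, so $E\xi_n=1$ and $\mathrm{Var}\,\xi_n=2/n$. Also, $\Pr\{w_i\ge j\}\le1/j!$. It is therefore likely that $\xi_n\le2$ and $\max_iw_i\le\ell$. Fix indices with these properties for the rest of this step. Then $|a|\le C/n$ and $\max a_{ij}\le2\ell^2/n^2$.

Let $t=\|\theta-\vartheta\|$. By Assumption 7 and the Lipschitz continuity of $P\tau_\theta$ on $\mathcal N$, the increment of the term containing $\xi_n$ is at most

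$$Cn^{-1}t^{1/2}\le Cn^{-1}\rho^{1/2}(1+t/\rho)\le C\rho^2(1+t/\rho).$$

For the term $S_a\pi g_\theta$ we normalize the increments, as Subbotin (2007) does in the proof of his Lemma 9. Consider the functions

$$f=\frac{g_\theta-g_\vartheta}{1+\|\theta-\vartheta\|/\rho},\qquad\theta,\vartheta\in\mathcal N.$$

They satisfy $P^2f^2\le C\rho$ by Assumption 6. They belong to the fixed Euclidean class $\{x(g_\theta-g_\vartheta):0\le x\le1\}$, with envelope $F=2P^{m-2}H$. It remains to show that $\sup_f|S_a\pi f|\le C\rho^2$ is likely. Split each $f$ according to whether $F>\Lambda$.

For the parts $f\mathbf 1\{F>\Lambda\}$, (5) and (12) bound the $L^2$ norm of the supremum by $Cn^{-1}\Lambda^{1-p/2}\le C\rho^2\varepsilon^{1/2}$. Chebyshev's inequality then gives the claim for these parts. We may therefore assume that the envelope is the constant $\Lambda$.

We next bound the quantity $\sigma$ of Lemma 4. Following the idea of Hoeffding (1963), divide $[n]_2$ into at most $2n$ groups, according to $i_1+i_2$ modulo $n$ and the sign of $i_1-i_2$. The pairs in a group $\mathcal M$ are disjoint, so the $Z_i$, $i\in\mathcal M$, are i.i.d. with law $P^2$. Let

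$$T=\sup_f\sum_{i\in\mathcal M}a_i^2f(Z_i)^2.$$

Each summand is at most $\gamma=\Lambda^2\max_ia_i^2\le4\rho^4/(n\ell^4)$. Apply (4) on the sample space $\mathcal Z^2$, with $k=1$, class $\{f^2\}$ and coefficients $a_i^2$. Take both moment orders equal to $\ell$ and $\lambda=1/n$, so that $\lambda^{-2V/\ell}=e^{2V}$. The quantity playing the role of $\sigma$ is at most $(\gamma T)^{1/2}$. Hence

$$\|T\|_\ell\le C\rho\sum_{i\in\mathcal M}a_i^2+C\ell^{1/2}\big((\gamma\|T\|_\ell)^{1/2}+\gamma\big).$$

Solving this inequality gives $\|T\|_\ell\le C\rho\sum_{i\in\mathcal M}a_i^2+C\ell\gamma$. (This standard device also appears in Subbotin's Lemma 14.) Summing over the groups and using (12),

$$\|\sigma\|_\ell^2\le\|\sigma^2\|_\ell\le C\rho n^{-2}+Cn\ell\gamma\le C\rho^4\ell^{-2}.$$

Now apply (4) with $k=2$ and the same moment orders and $\lambda$:

$$\Big\|\sup_f|S_a\pi f|\Big\|_\ell\le C\ell\big(\rho^2/\ell+\Lambda n^{-2}\big)\le C\rho^2.$$

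By Markov's inequality, the supremum exceeds $eC\rho^2$ with probability at most $e^{-\ell}=1/n$. Thus (13) is likely.

*Step 2: linearization.* By (7) and Chebyshev's inequality, the bounds $\|\eta\|\le n^{-2/5}$, $B_n\le n^{-2/5}$ and $M_n\le C$ hold with probability $1-O(n^{-1/5})$. By (9), the event $u\le\delta$ is likely for each fixed $\delta>0$. On these events and (13), inequality (10) gives

$$cu^2\le Cu^3+Cn^{-4/5}u+C\rho(\rho+u).$$

Choose $\delta$ small enough to absorb the cubic term. Since $n^{-4/5}\le\rho$, it is likely that $u\le C\rho$. The same holds for the sample estimator, so $\Pr\{\|e_n\|>C\varepsilon\}=O(\varepsilon)$. By Markov's inequality, $\widehat{\Pr}\{\|e_n\|>C\varepsilon\}=O_p(\varepsilon)$.

*Step 3: normal approximation.* We use two classical facts.

- The standardized sum of $n$ i.i.d. copies of a centered vector $X$ with identity covariance is within $C_dn^{-1/2}E\|X\|^3$ of the standard normal law in the distance $\mathrm{dist}$ (Bentkus (2003)).
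- For nonsingular $\Gamma$, the $t$-neighborhood of the boundary of any convex set has $\Phi_\Gamma$-measure at most $C_\Gamma t$ (Bhattacharya and Ranga Rao (1976), Corollary 3.2).

Inner and outer parallel sets of a convex set are convex. So the second fact gives, for any random vectors $W$ and $e$,

$$\mathrm{dist}(\mathrm{law}(W+e),\Phi_\Gamma)\le\mathrm{dist}(\mathrm{law}(W),\Phi_\Gamma)+Ct+\Pr\{\|e\|>t\}.\tag{14}$$

By the first fact, the law of $n^{1/2}P_n\psi$ is within $O(n^{-1/2})$ of $\Phi_\Gamma$. Likewise, the conditional law of $n^{1/2}(\hat P_n-P_n)\psi$ is within $O_p(n^{-1/2})$ of $\Phi_{\Gamma_n}$. Since $P\|\psi\|^4<\infty$, we have $\Gamma_n-\Gamma=O_p(n^{-1/2})$, and the total variation distance between $\Phi_{\Gamma_n}$ and $\Phi_\Gamma$ is of the same order. Apply (14) with $t=C\varepsilon$ to the sample expansion, and conditionally to (11). This proves Theorem 3. ■

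### 5.3 Bounds on Weighted U-Processes

**Proof.** (Lemma 4.) Let $Z'$ be an independent copy of the sample, and put

$$\Delta_if=(\delta_{Z_{i_1}}-\delta_{Z'_{i_1}})\cdots(\delta_{Z_{i_k}}-\delta_{Z'_{i_k}})f.$$

The entries of $i$ are distinct, so $E[\Delta_if\mid Z]=\pi f(Z_i)$.

For $s\in\{-1,1\}^n$, exchange $Z_j$ and $Z_j'$ whenever $s_j=-1$, and call the resulting first sample $Z^s$. The exchange preserves the joint law and multiplies $\Delta_if$ by $s_{i_1}\cdots s_{i_k}$. Take $s$ uniform and independent of both samples. By Jensen's inequality,

$$\Big\|\sup_f|S_a\pi f|\Big\|_p\le\Big\|\sup_f|X_f|\Big\|_p,\qquad X_f=\sum_ia_i\,s_{i_1}\cdots s_{i_k}\,\Delta_if.$$

Fix $Z$ and $Z'$. Write $E_s$ and $\|\cdot\|_{q,s}$ for the expectation and norm over $s$. Define the measure

$$\mu=E_s\sum_ia_i^2\,\delta_{Z_i^s},$$

and let $\|\cdot\|_\mu$ be its $L^2$ norm. The number $\Delta_if$ is a signed sum of the $2^k$ equally likely values of $f(Z_i^s)$. Each monomial of $X_f$ comes from $k!$ tuples. Hence $E_sX_f^2\le k!\,4^k\|f\|_\mu^2$, and (F2) gives, for any function $f$,

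$$\|X_f\|_{q,s}\le Cq^{k/2}\|f\|_\mu.$$

For $j\ge0$, take a net in $\mathcal F$ of radius $2^{-j}\lambda\|F\|_\mu$ with at most $N_j=K(2^j/\lambda)^V$ elements. Let $f_j$ be the element nearest to $f$. Then

$$X_f=X_{f_0}+\sum_{j\ge1}X_{f_j-f_{j-1}}.$$

As $f$ varies, the difference $f_j-f_{j-1}$ takes at most $N_j^2$ values, each of norm at most $3\cdot2^{-j}\lambda\|F\|_\mu$. The $L^q$ norm of a maximum of $N$ variables is at most $N^{1/q}$ times the largest of their norms. Therefore

$$\Big\|\sup_f|X_f|\Big\|_{q,s}\le Cq^{k/2}\lambda^{-2V/q}\Big(\sup_f\|f\|_\mu+\lambda\|F\|_\mu\sum_{j\ge1}2^{-j(1-2V/q)}\Big).$$

The series is less than $3$ because $q\ge4V$.

Replace $q$ by $p\le q$ on the left, and take $L^p$ norms over $Z$ and $Z'$. We have $\sup_f\|f\|_\mu^2\le E_s\sigma^2(Z^s)$, and each $Z^s$ is distributed as $Z$. The triangle inequality in $L^{p/2}$ thus gives

$$\Big\|\sup_f\|f\|_\mu\Big\|_p\le\|\sigma\|_p,\qquad\big\|\,\|F\|_\mu\big\|_p\le|a|\,\|F\|_p.$$

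This proves (4). The same triangle inequality gives $\|\sigma\|_p\le|a|\,\|F\|_p$, so (5) follows with $\lambda=1$. ■

**Proof.** (Lemma 5.) (a) By (3),

$$S_a(f-P^kf)=\sum_{J\ne\emptyset}S_{a^J}\pi f_J,$$

where $a^J$ is obtained by summing $a$ over the indices in positions outside $J$. The entries of $a^J$ are sums over disjoint groups of at most $n^{k-1}$ entries of $a$. So $|a^J|\le n^{(k-1)/2}|a|$ by the Cauchy–Schwarz inequality. Apply (5) to each class $\{f_J\}$, using (F1) and $\|F_J\|_2\le\|F\|_2$.

(b) Apply (a) to the functions $f\mathbf 1\{F\le n^{1/4}\}$. Bound the remaining parts term by term, using $\sum_i|a_i|\le n^{k/2}|a|$. The total is at most

$$\big(Cn^{-1/4}+2P^kF\mathbf 1\{F>n^{1/4}\}\big)\,n^{k/2}|a|.\qquad■$$

**Proof.** (Lemma 6.) (a) Apply (3) to $h_\theta$ and average over tuples of bootstrap draws. The terms of orders zero and one add up to $L$. Thus

$$R(\theta)=\sum_{k=2}^m\binom mk\frac1{(n)_k}\sum_{j\in[n]_k}f_{k,\theta}(\hat Z_j),\qquad f_{k,\theta}=\pi P^{m-k}h_\theta.$$

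By (F1), each class $\{f_{k,\theta}\}$ is Euclidean. Its envelope is a sum of partial integrals of $H$. By Jensen's inequality, this envelope has the moments in Assumption 5(a) under every pattern of repeated arguments.

Fix $k$ and write $f=f_{k,\theta}$. Sort the tuples $j$ according to whether $I_{j_1},\dots,I_{j_k}$ take $k$ values, $k-1$ values, or fewer. By the symmetry of $f$,

$$\frac1{(n)_k}\sum_jf(\hat Z_j)=S_{a^{(k)}}f+S_bf^\flat+Df.$$

Here $f^\flat(z_1,\dots,z_{k-1})=f(z_1,z_1,z_2,\dots,z_{k-1})$, the term $Df$ collects the tuples of the third kind, and

$$a^{(k)}_i=\frac{w_{i_1}\cdots w_{i_k}}{(n)_k}\quad(i\in[n]_k),\qquad b_i=\binom k2\frac{(w_{i_1}-1)\,w_{i_1}\cdots w_{i_{k-1}}}{(n)_k}\quad(i\in[n]_{k-1}).$$

By (6), $E|a^{(k)}|^2=O(n^{-k})$ and $E|b|^2=O(n^{-k-1})$. We bound the three terms separately.

*No tie.* For $k=2$ this term is $S_a\pi g_\theta$. For $k\ge3$ its expected supremum is $O(n^{-3/2})$ by (5).

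*One tie.* Apply Lemma 5 to the class $\{f^\flat\}$ on $\mathcal Z^{k-1}$. Replacing $f^\flat$ by its mean causes an error with expected supremum $O(n^{-3/2})$, or $o(n^{-1})$ if only first moments are assumed. For $k\ge3$ the mean is zero, because $f$ integrates to zero over its last, unrepeated argument. For $k=2$ the mean is

$$\int\pi g_\theta(z,z)\,dP(z)=\kappa(\theta)-P\tau_\theta,$$

and $\sum_ib_i=\xi_n/n$.

*More ties.* A given tuple of draws takes at most $k-2$ index values with probability $O(n^{-2})$. Bounding $f$ by its envelope gives $E\sup_\theta|Df|=O(n^{-2})$.

Summing over $k$ proves (a).

(b) By (5), $n\sup_\Theta|S_a\pi g_\theta|$ is bounded in $L^2$. So is $\xi_n$, by (6), and $\kappa(\theta)-P\tau_\theta$ is bounded on $\Theta$. Finally, $n\sup_\Theta|Q|\to0$ in $L^1$. The claim follows from (8).

(c) By Assumptions 1 and 5(b), $\kappa(\theta)-P\tau_\theta\to0$ as $\theta\to0$. So only the first term of (8) needs attention. Let

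$$\sigma^2=\sup_{\|\theta\|\le\delta_n}\sum_ia_i^2g_\theta(Z_i)^2.$$

By (6), the array $\tilde a_i=n^2a_i^2$ satisfies $E\sum_i\tilde a_i=O(1)$ and $E|\tilde a|=O(n^{-1})$. Apply Lemma 5(b) to this array and the class $\{g_\theta^2:\theta\in\Theta\}$. With Assumption 4, this gives

$$n^2E\sigma^2\le C\sup_{\|\theta\|\le\delta_n}P^2g_\theta^2+o(1)\to0.$$

Now use (4) with $p=2$ and $q=4V$. For each fixed $\lambda\in(0,1]$,

$$\limsup_{n\to\infty}\ n\Big\|\sup_{\|\theta\|\le\delta_n}|S_a\pi g_\theta|\Big\|_2\le C\lambda^{1/2}.$$

Letting $\lambda\to0$ completes the proof. ■
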